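# A Sharp Threshold for Safeguarded Multi-step Inertia in Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and Shao proved an $O(\epsilon^{-2})$ complexity bound for a multi-step inertial gradient method with three safeguards. The inertial term is clipped to a fraction $\theta$ of the gradient step, every step gives sufficient descent, and the stepsize has a cap $\Gamma/L$. We study how much inertia can gain under these safeguards. For geometric inertial weights with ratio $q$ and sum at most one, the dividing line is $2\theta+q=1$.

Let $Q=L\Delta/\epsilon^2$ be large, where $L$ is the gradient Lipschitz constant and $\Delta$ the initial gap, and let $1\le\Gamma\le Q/\log^4Q$. If $2\theta+q<1$, one convex quadratic forces $\Omega(Q/(\sqrt\Gamma\log Q))$ iterations, for every fixed memory length and every admissible choice of stepsizes and coefficients. For one-step inertia with $\theta<1/2$, the bound holds without the logarithm and for arbitrary real coefficients. If $2\theta+q>1$, a two-step method with sufficient-descent constant $O(1/\Gamma)$ needs only $O(Q/\Gamma+\epsilon^{-7/4})$ iterations on nonconvex functions with Lipschitz gradient and Hessian. Neither term can be improved. In particular, for every $\theta\in(0,1/2)$ and $\Gamma=\epsilon^{-1/4}$, two-step inertia attains $O(\epsilon^{-7/4})$, whereas one-step inertia requires $\Omega(\epsilon^{-15/8})$.

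**Keywords:** Nonconvex optimization, Multi-step inertial method, Line search, Lower bound, Complexity analysis

## 1 Introduction

A basic task in nonconvex optimization is to find an $\epsilon$-stationary point of

$$\min_x f(x),\tag{1}$$

that is, a point with $\|\nabla f(x)\|\le\epsilon$. When $\nabla f$ is Lipschitz continuous, gradient descent does this in $O(\epsilon^{-2})$ iterations, and this estimate is essentially sharp [4]. When the Hessian is also Lipschitz continuous, inertial methods need only $O(\epsilon^{-7/4})$ iterations [7, 10], a rate first obtained up to a logarithm in works such as [3]. Zhou [17] proved that this order is optimal. He and Jiang [6] recently reached it without inertia, by means of long stepsizes. These accelerated methods rely on a large inertial term or on very long steps.

Inertia built from several past displacements goes back to Polyak [11]; see [8] for the nonconvex case. Wang and Shao [15] combine it with a line search. Writing $g_k=\nabla f(x^k)$, their method AMIGls has the form

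$$x^{k+1}=x^k-\gamma_kg_k+\xi_k,\tag{2}$$

where $\xi_k$ combines the last $m$ displacements with weights proportional to $1,q,\dots,q^{m-1}$. The method enforces

$$\|\xi_k\|\le\theta\gamma_k\|g_k\|,\qquad f(x^{k+1})\le f(x^k)-\sigma\gamma_k\|g_k\|^2,\qquad 0<\gamma_k\le\gamma_{\max}.\tag{3}$$

Their $O(\epsilon^{-2})$ bound does not depend on $m$ or $q$. The first condition in (3) also appears in the study of learned deviations [1] and of relative gradient errors [14]. All these analyses treat $\xi_k$ as a perturbation to be tolerated. They leave open whether so small a term can improve the order of the complexity, and whether several displacements can do more than one.

We answer both questions. Let $L$ be a Lipschitz constant of $\nabla f$, let $\Delta\ge f(x^0)-\inf f$, and put

$$Q=\frac{L\Delta}{\epsilon^2},\qquad\Gamma=L\gamma_{\max}.\tag{4}$$

No method satisfying (3) can beat the order $Q/\Gamma$ in the worst case (Proposition 3.1). For geometric weights of sum at most one, made precise in Definition 2.1, whether this order can be reached depends on the sign of $2\theta+q-1$.

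First, suppose that $2\theta+q<1$, that $Q$ is large and that $1\le\Gamma\le Q/\log^4Q$. On an explicit convex quadratic, every run with fixed memory length needs $\Omega(Q/(\sqrt\Gamma\log Q))$ iterations. One-step inertia with $\theta<1/2$ and arbitrary real coefficients needs $\Omega(Q/\sqrt\Gamma)$ iterations (Theorem 3.1). The lower bounds in [5, 9] concern parameters fixed in advance. Here the function is fixed first, and all parameters may be chosen with full knowledge of it.

Second, suppose that $2\theta+q>1$, that $\sigma\le\min\{1/8,1/\Gamma\}$ and that the Hessian is Lipschitz continuous. We construct a two-step method that satisfies (3) and needs $O(Q/\Gamma+\epsilon^{-7/4})$ iterations, each with one gradient and at most two function evaluations (Theorem 4.1). The exponent $7/4$ is known. The new point is the optimal dependence on the cap, which for $q=1$ is reached with any fixed $\theta>0$.

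Together these results separate one-step from two-step inertia by a power of $\epsilon$, for every $\theta\in(0,1/2)$. On the hard quadratic a separation already holds with the constant cap $\gamma_{\max}=128/L$ and $\sigma$ of order $\epsilon$. The two orders are then $\epsilon^{-2}$ and $\epsilon^{-1}$ (Theorem 5.1).

Several ingredients have earlier sources. The lower bound uses residual polynomials and an estimate in the spirit of Markov inequalities for polynomials with restricted zeros [2]. The averaged output follows Li and Lin [7] and Marumo and Takeda [10], and the latter also use inertia of total weight one to make the gradients telescope. Steps up to twice the exact line-search step were studied by Raydan and Svaiter [12]. Our Lyapunov function was suggested by the Joachimsthal integral of elliptic billiards [13].

Section 2 defines the classes of methods. Section 3 proves the lower bounds, and Section 4 presents and analyzes the two-step method. Section 5 treats a constant cap, and Section 6 lists what remains open.

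## 2 Notations and Preliminaries

Throughout, $\theta\in[0,1)$, $\sigma\ge0$ and $q\in[0,1]$, and norms are Euclidean. A *safeguarded run* is a finite or infinite sequence satisfying (2) and (3). We write $d_k=x^{k+1}-x^k$ and $p_k=d_k/\gamma_k$, with $d_k=p_k=0$ for $k<0$. For a memory length $m\ge1$, let

$$w_j=\frac{q^{j-1}}{1+q+\dots+q^{m-1}},\qquad j=1,\dots,m,$$

with the convention $0^0=1$.

**Definition 2.1** A safeguarded run has

(i) *one-step inertia* if every $\xi_k$ is a real multiple of $d_{k-1}$;

(ii) *$(m,q)$-inertia* if $\xi_k=\gamma_k\sum_{j=1}^m\beta_{k,j}p_{k-j}$ with $0\le\beta_{k,j}\le w_j$;

(iii) *unscaled $(m,q)$-inertia* if $\xi_k=\sum_{j=1}^m\beta_{k,j}d_{k-j}$ with $0\le\beta_{k,j}\le w_j$.

Classes (ii) and (iii) coincide for constant stepsizes. The freedom in $\beta_{k,j}$ allows clipping and restarts.

We denote by $N_\epsilon$ the least $N$ such that the convex hull of $x^0,\dots,x^N$ contains an $\epsilon$-stationary point, with $N_\epsilon=\infty$ if there is none. A lower bound on $N_\epsilon$ thus covers the iterates and all their averages.

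Since $\|p_k+g_k\|\le\theta\|g_k\|$, we have

$$(1-\theta)\|g_k\|\le\|p_k\|\le(1+\theta)\|g_k\|,\qquad\|p_k\|^2\le-2\langle g_k,p_k\rangle.\tag{5}$$

The descent lemma gives

$$\|\nabla f(x)\|\le\sqrt{2L\Delta}\quad\text{whenever }f(x)\le f(x^0).\tag{6}$$

## 3 A Hard Quadratic and Lower Complexity Bounds

We first describe the test problem. Assume $Q\ge18$, let $n=\lceil Q\rceil$, and set

$$\lambda_0=\mu=\frac{9\epsilon^2}{\Delta},\qquad\lambda_j=\frac L2\Big(1-\cos\frac{(2j-1)\pi}{2n}\Big),\quad j=1,\dots,n.$$

On $\mathbb R^{n+1}$, consider

$$f(x)=\frac12\sum_{j=0}^n\lambda_jx_j^2,\qquad x^0_0=\frac{\Delta}{3\epsilon},\qquad x^0_j=\sqrt{\frac{\Delta}{n\lambda_j}}\quad(j\ge1).\tag{7}$$

All eigenvalues lie in $(0,L]$. Moreover, $f(x^0)=\Delta$ and $\mu x^0_0=3\epsilon$.

Consider a safeguarded run on (7) with $N_\epsilon<\infty$. Every $\epsilon$-stationary point has $x_0\le x^0_0/3$, so there is a first index $N$ with $x^N_0\le x^0_0/3$. It satisfies

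$$N\le N_\epsilon,\qquad\|g_k\|>\epsilon\quad(0\le k<N).\tag{8}$$

The next three lemmas refer to this run and this $N$. The first shows that a run is slow if it forgets old gradients at a geometric rate.

**Lemma 3.1** *Let $A,\Lambda,\Gamma\ge1$, and suppose that for all $k<N$,*

$$d_k=-\sum_{i=0}^kh_{k,i}g_i,\qquad|h_{k,i}|\le A\gamma_{\max}e^{-(k-i)/\Lambda}.\tag{9}$$

*Put $B=4\Lambda\sqrt{A\Gamma}$. If $Q\ge72B^2\log(2B)$, then $N\ge Q/(144B)$.*

*Proof* We may assume $N<n$. Define real polynomials by $P_0=1$ and

$$P_{k+1}(z)=P_k(z)-z\sum_{i=0}^kh_{k,i}P_i(z).$$

Then $\deg P_k\le k$, $P_k(0)=1$ and $x^k_j=P_k(\lambda_j)x^0_j$.

Let $r=L/B^2=1/(16A\Lambda^2\gamma_{\max})$. We claim that for complex $z$ with $|z|\le r$,

$$|P_{k+1}(z)|\ge e^{-1/(2\Lambda)}|P_k(z)|\qquad(k<N).$$

Note that $1-e^{-1/(2\Lambda)}\ge1/(4\Lambda)$. If the claim holds for all smaller indices, then (9) gives

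$$|P_{k+1}(z)-P_k(z)|\le rA\gamma_{\max}|P_k(z)|\sum_{l\ge0}e^{-l/(2\Lambda)}\le\frac{|P_k(z)|}{4\Lambda}.$$

This proves the claim for $k$. Hence $P_N$ has no zero in the disc $|z|\le r$.

Next we bound $P_N$ on this disc. Expand $P_N(z)=\sum_{l=0}^Na_lT_l(1-2z/L)$ in Chebyshev polynomials. Their discrete orthogonality at the zeros of $T_n$, together with $f(x^N)\le\Delta$, gives

$$a_0^2+\frac12\sum_{l=1}^Na_l^2=\frac1n\sum_{j=1}^nP_N(\lambda_j)^2\le2.$$

Thus $|a_l|\le2$. All zeros of $T_l$ are real and smaller than $1$, so on the disc

$$|T_l(1-2z/L)|\le T_l(1+2/B^2)\le T_l(\cosh(2/B))\le e^{2l/B}.$$

Summing over $l$ and using $1-e^{-2/B}\ge1/B$, we obtain

$$\log|P_N(z)|\le U:=\frac{2N}B+\log(2B)\qquad(|z|\le r).$$

The function $U-\log|P_N|$ is therefore nonnegative and harmonic on the disc, and equals $U$ at the origin. By assumption,

$$\frac r\mu=\frac{Q}{9B^2}\ge8\log(2B)\ge2.$$

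Since $P_N$ has no zero on $[0,r]$, we have $0<P_N(\mu)\le1/3$. Harnack's inequality now yields

$$1<-\log P_N(\mu)\le U\Big(\frac{r+\mu}{r-\mu}-1\Big)\le\frac{4U\mu}r.$$

Consequently $2N/B\ge r/(4\mu)-\log(2B)\ge r/(8\mu)=Q/(72B^2)$. □

We now show that the safeguards force (9) below the threshold. For one-step inertia this requires no bound on the coefficients.

**Lemma 3.2** *Suppose that the run has one-step inertia and $\theta<1/2$. Then (9) holds with $A$ and $\Lambda$ depending only on $\theta$.*

*Proof* Write $p_k=-g_k+\beta_kp_{k-1}$ and $\rho=\theta/(1-\theta)<1$. By (3) and (5), $|\beta_k|\|p_{k-1}\|\le\rho\|p_k\|$. The representation in (9) holds with $h_{k,i}=\gamma_k\beta_{i+1}\cdots\beta_k$, and

$$|h_{k,i}|\le\rho^{k-i}\frac{\gamma_k\|p_k\|}{\|p_i\|}\le2\rho^{k-i}\frac{\|d_k\|}{\|g_i\|}.$$

To bound the last quotient, let $l$ maximize $\|d_l\|$ over $i\le l\le k$, and put $z=x^l+d_l/2$. Since $f$ is quadratic, monotonicity and (5) give

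$$f(z)-f(x^l)=\frac14\langle g_l,d_l\rangle+\frac14\big(f(x^{l+1})-f(x^l)\big)\le-\frac{\|d_l\|^2}{8\gamma_{\max}}.$$

By $f(x^l)\le f(x^i)$ and convexity,

$$\frac{\|d_l\|^2}{8\gamma_{\max}}\le f(x^i)-f(z)\le\|g_i\|\,\|z-x^i\|\le(k-i+1)\|g_i\|\,\|d_l\|.$$

Hence $\|d_k\|\le\|d_l\|\le8(k-i+1)\gamma_{\max}\|g_i\|$, and

$$|h_{k,i}|\le16\gamma_{\max}(k-i+1)\rho^{k-i}.$$

Since $\rho<1$, this implies (9). □

**Lemma 3.3** *Let $2\theta+q<1$. Suppose that the run has $(m,q)$-inertia, or that it has unscaled $(m,q)$-inertia and all $\gamma_k\ge\gamma_{\max}/Q$. Then (9) holds with $A=2$ and $1\le\Lambda\le C\log Q$, where $C$ depends only on $\theta,m,q$.*

*Proof* Let $(u_k,t_k)=(p_k,1)$ in the first case and $(u_k,t_k)=(d_k,\gamma_k)$ in the second. With $\rho=\theta/(1-\theta)$, both cases give

$$u_k=-t_kg_k+\sum_{j=1}^m\beta_{k,j}u_{k-j},\qquad\Big\|\sum_{j=1}^m\beta_{k,j}u_{k-j}\Big\|\le\rho\|u_k\|.$$

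By (5), (6) and (8),

$$\frac{\|u_i\|}{\|u_k\|}\le3Q\sqrt{2Q}\le Q^2\qquad(0\le i,k<N).\tag{10}$$

The condition $2\theta+q<1$ is equivalent to $\rho<(1-q)/(1+q)$. Therefore

$$\eta:=\frac12\Big(\frac{1-q}{1+q}-\rho\Big)\in\Big(0,\frac12\Big],\qquad\chi:=q^m+(1-q^m)\frac{1+q}{1-q}(\rho+\eta)\in(0,1).$$

Call an index $k$ *damped* if $\sum_j\beta_{k,j}<1-\eta$. We first show that damped indices are frequent.

Let $v_k=\sum_jw_ju_{k-j}$. If $k$ is not damped, then

$$\|v_k\|\le\rho\|u_k\|+\eta\max_{1\le j\le m}\|u_{k-j}\|.$$

The geometric weights give the identity

$$u_k=q^mu_{k-m}+\frac{1-q^m}{1-q}(v_{k+1}-qv_k).$$

So if neither $k$ nor $k+1$ is damped, then

$$\|u_k\|\le\chi\max_{k-m\le i\le k+1}\|u_i\|.$$

Put $s=\lceil3\log Q/\log(1/\chi)\rceil$. Suppose that an interval $[k-ms,k+ms]\subseteq[0,N-1]$ contains no damped index. Applying the last inequality $s$ times gives $\|u_k\|\le Q^{-3}\max_{i<N}\|u_i\|$, contrary to (10). Hence any $2ms+1$ consecutive indices in $[0,N-1]$ contain a damped one.

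Now write $u_k=-\sum_{i\le k}W_{k,i}t_ig_i$. Here $W_{k,i}=0$ for $k<i$, $W_{i,i}=1$, and $W_{k,i}=\sum_j\beta_{k,j}W_{k-j,i}\ge0$ for $k>i$. Fix $i$, and for $k\ge i$ let

$$Z_k=\max_{0\le l<m}W_{k-l,i}.$$

This sequence is nonincreasing and $Z_i=1$. If $k>i$ is damped, then $W_{k,i}\le(1-\eta)Z_{k-1}$. Moreover,

$$W_{k+l+1,i}\le w_1W_{k+l,i}+(1-w_1)Z_{k-1}\qquad(l\ge0),$$

so induction gives $W_{k+l,i}\le(1-w_1^l\eta)Z_{k-1}$. Thus $Z_{k+m-1}\le(1-\eta')Z_{k-1}$ with $\eta'=w_1^{m-1}\eta$.

With $H=2ms+m$, it follows that $Z_{k+H}\le(1-\eta')Z_k$ whenever $i\le k<N-H$. Therefore

$$W_{k,i}\le(1-\eta')^{\lfloor(k-i)/H\rfloor}\le2e^{-\eta'(k-i)/H}\qquad(i\le k<N).$$

Finally, $h_{k,i}$ equals $\gamma_kW_{k,i}$ in the first case and $\gamma_iW_{k,i}$ in the second. So (9) holds with $\Lambda=H/\eta'$. □

**Theorem 3.1** *Fix $\theta,m,q$. There are $c,Q_0>0$, depending only on these parameters, with the following property. Let $Q\ge Q_0$ and $1\le\Gamma\le Q/\log^4Q$, and consider any safeguarded run on (7), with any $\sigma\ge0$.*

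*(i) If $\theta<1/2$ and the run has one-step inertia, then*

$$N_\epsilon\ge\frac{cQ}{\sqrt\Gamma}.$$

*(ii) If $2\theta+q<1$ and the run has $(m,q)$-inertia, then*

$$N_\epsilon\ge\frac{cQ}{\sqrt\Gamma\,\log Q}.$$

*The same holds for unscaled $(m,q)$-inertia if all $\gamma_k\ge\gamma_{\max}/Q$.*

*Proof* We may assume $N_\epsilon<\infty$. Lemmas 3.2 and 3.3 give (9), with $B=O(\sqrt\Gamma)$ in case (i) and $B=O(\sqrt\Gamma\log Q)$ in case (ii). In both cases $B^2\log(2B)=O(Q/\log Q)$. Hence Lemma 3.1 applies for large $Q$, and (8) completes the proof. □

**Corollary 3.1** *For $Q$ and $\Gamma$ as above, AMIGls [15] obeys bound (i) if $m=1$ and $\theta<1/2$. It obeys bound (ii) if $2\theta+q<1$, its inertial cap satisfies $\omega_{\max}\sum_{j=1}^mq^{j-1}\le1$, and its accepted stepsizes are at least $\gamma_{\max}/Q$.*

*Proof* AMIGls satisfies (3), and its inertial term is $\omega\sum_jq^{j-1}d_{k-j}$ for some $\omega\in[0,\omega_{\max}]$ depending on $k$. □

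For comparison, Young's Chebyshev stepsizes [16] for the interval $[1/\gamma_{\max},L]$ have a mean that tends to $\sqrt\Gamma/L$. They use no inertia, although they need not give descent.

We also record the limits that hold for completely arbitrary vectors $\xi_k$.

**Proposition 3.1** *Let $Q\ge18$.*

*(i) For $f(x)=\epsilon^2x^2/\Delta$ on $\mathbb R$ and $x^0=\Delta/\epsilon$, every safeguarded run has $N_\epsilon\ge Q/(8\Gamma)$.*

*(ii) On (7), every safeguarded run has $N_\epsilon\ge\max\{\sqrt Q/(13\Gamma),\ \sigma Q/(81\Gamma)\}$.*

*Proof* By (5), $\|d_k\|\le2\gamma_k\|g_k\|$.

(i) If $x^k>0$, then $x^{k+1}\ge(1-4\Gamma/Q)x^k$. By Bernoulli's inequality, $x^k>x^0/2$, and hence $f'(x^k)>\epsilon$, for all $k<Q/(8\Gamma)$.

(ii) Assume $N_\epsilon<\infty$ and take $N$ as in (8). Then $\sum_{k<N}\|d_k\|\ge2\Delta/(9\epsilon)$. By (6), this sum is at most $2N\gamma_{\max}\sqrt{2L\Delta}$. If $\sigma>0$, then $\sum_k\gamma_k\|g_k\|^2\le\Delta/\sigma$, so by Cauchy–Schwarz the sum is also at most $2\sqrt{N\gamma_{\max}\Delta/\sigma}$. Solving for $N$ gives both bounds. □

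## 4 TIGrs and Convergence Analysis

We now show that two displacements suffice above the threshold.

**Assumption 4.1** *The function $f$ is twice continuously differentiable on a Euclidean space. Its gradient is $L$-Lipschitz, its Hessian is $M$-Lipschitz, and $f(x^0)-\inf f\le\Delta$.*

Let $2\theta+q>1$. Decreasing $\theta$ only strengthens (3), so in Sections 4 and 5 we replace $\theta$ by $\min\{\theta,3/4\}$. Put

$$\theta_0=\frac{1-q}2,\qquad\tau=1-\theta_0=\frac{1+q}2,\qquad\nu=\theta-\theta_0>0.$$

Our **t**wo-step **i**nertial **g**radient method with **r**eflecting **s**earch, TIGrs, works in stages. Within a stage we denote the iterates by $y_0,y_1,\dots$ and write $g_j=\nabla f(y_j)$ and $G=\|g_0\|$. Starting from $u_{-1}=\tau g_0$ and $u_{-2}=-\tau g_0$, the search directions are

$$v_j=\frac{u_{j-1}+qu_{j-2}}{1+q},\qquad\alpha_j=\min\Big\{1,\frac{\theta\|g_j\|}{\|v_j\|}\Big\},\qquad u_j=-g_j+\alpha_jv_j,\tag{11}$$

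with $\alpha_j=1$ if $v_j=0$. This is the clipping rule of [15]. For a trial stepsize $t$, the slope and the estimated curvature along $u_j$ are

$$D_j=-\langle g_j,u_j\rangle,\qquad\kappa_j=\frac2{t^2}\big(f(y_j+tu_j)-f(y_j)+tD_j\big).\tag{12}$$

Since $\|u_j+g_j\|\le\frac34\|g_j\|$, we have

$$\tfrac14\|g_j\|^2\le D_j\le\tfrac74\|g_j\|^2,\qquad\|u_j\|\le\tfrac74\|g_j\|,\qquad\|u_j\|^2\le2D_j.\tag{13}$$

If the curvature is small, the trial step gives a large decrease and is accepted. Otherwise the method takes almost twice the step that minimizes the quadratic model along $u_j$. Such *reflections* barely decrease $f$. Their purpose is to build up the gradient norm, since a larger gradient lets more inertia pass the safeguard.

**Algorithm 1** TIGrs

Choose $x^0$, $q$, $\theta$, $\epsilon>0$ and $\bar\gamma>0$.

1. Start a stage at the current iterate $y_0$. If $G\le\epsilon$, return $y_0$. Otherwise set
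$$K=\Big\lceil\frac{16G}{\nu\epsilon}\Big\rceil,\qquad\delta=\frac1{112K},\qquad t=\frac{\bar\gamma\epsilon}{2G}.$$
2. For $j=0,\dots,K-1$, compute (11) and (12), and take one of the following steps.
   - *Descent step.* If $t\kappa_j\le D_j$, set $t_j=t$ and $y_{j+1}=y_j+t_ju_j$, and go to 1.
   - *Reflection.* Otherwise set $t_j=2(1-\delta)D_j/\kappa_j$ and $y_{j+1}=y_j+t_ju_j$. If $\|g_{j+1}\|>2G$, go to 1.
3. Return $\bar y=\frac1K\sum_{j<K}y_j$.

Whenever step $j$ is executed,

$$16\le K\le\frac{17G}{\nu\epsilon},\qquad\|g_j\|\le2G,\qquad t_j\le2t\le\bar\gamma.\tag{14}$$

The first lemma is purely algebraic and is the source of the threshold. Let

$$b_j=(1-\alpha_j)\|v_j\|,\qquad E_j=\langle g_{j+1}+g_j,u_j\rangle.$$

Thus $b_j$ is the amount of inertia removed by clipping, and $E_j$ will be almost zero for a reflection. The lemma says that for $\nu>0$, the removed inertia reappears as growth of the gradient.

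**Lemma 4.1** *For arbitrary vectors $g_0,\dots,g_l$, the recursion (11) satisfies*

$$\|g_l\|^2\ge\|g_0\|^2+\frac2\tau\sum_{j<l}\big(E_j+2\nu\|g_j\|b_j\big).\tag{15}$$

*Proof* Define

$$e_j=\tau g_j-u_{j-1},\qquad s_j=\frac{u_{j-1}+u_{j-2}}2,\qquad V_j=\tau^2\|g_j\|^2-\|e_j\|^2-2q\|s_j\|^2.$$

Then $V_0=\tau^2\|g_0\|^2$ and $V_l\le\tau^2\|g_l\|^2$. Also put

$$r_j=u_j+\tau g_j=\alpha_jv_j-\theta_0g_j,\qquad\hat r_j=v_j-\theta_0g_j.$$

Expanding the squares gives

$$\tau^2\|g_{j+1}\|^2-\|e_{j+1}\|^2=2\tau E_j+\tau^2\|g_j\|^2-\|r_j\|^2.$$

Since $2s_{j+1}=r_j-e_j$, we have $2\|s_{j+1}\|^2\le\|r_j\|^2+\|e_j\|^2$. Using $1+q=2\tau$, we get

$$V_{j+1}-V_j\ge2\tau E_j-2\tau\|r_j\|^2+(1-q)\|e_j\|^2+2q\|s_j\|^2.$$

By (11),

$$\hat r_j=\frac{1-q}{1+q}(-e_j)+\frac{2q}{1+q}s_j.$$

This is a convex combination, so $(1-q)\|e_j\|^2+2q\|s_j\|^2\ge2\tau\|\hat r_j\|^2$. Hence

$$V_{j+1}-V_j\ge2\tau\big(E_j+\|\hat r_j\|^2-\|r_j\|^2\big).$$

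Finally,

$$\begin{aligned}\|\hat r_j\|^2-\|r_j\|^2&=(1-\alpha_j^2)\|v_j\|^2-2\theta_0(1-\alpha_j)\langle v_j,g_j\rangle\\&\ge b_j\big((1+\alpha_j)\|v_j\|-2\theta_0\|g_j\|\big)\ge2\nu\|g_j\|b_j,\end{aligned}$$

because $b_j>0$ implies $\|v_j\|\ge\alpha_j\|v_j\|=\theta\|g_j\|$. Summing over $j<l$ and dividing by $\tau^2$ proves (15). □

**Lemma 4.2** *Let $l\le K$. Suppose that $\|g_j\|\le2G$ for $j\le l$, and that*

$$\langle g_{j+1},u_j\rangle\ge(1-3\delta)D_j\tag{16}$$

*for $j<l$. Then $\|g_j\|\ge G/2$ for $j\le l$, and $\|\sum_{j<l}g_j\|\le8G/\nu$.*

*Proof* By (13) and (16), $E_j\ge-3\delta D_j\ge-21\delta G^2$. Since $2\le2/\tau\le4$ and $84K\delta=3/4$, Lemma 4.1 gives

$$\|g_i\|^2\ge\frac{G^2}4+4\nu\sum_{j<i}\|g_j\|b_j\qquad(i\le l).$$

This proves the first claim. Taking $i=l$ then gives $4G^2\ge2\nu G\sum_{j<l}b_j$, so $\sum_{j<l}b_j\le2G/\nu$.

With $z_j=u_{j-1}+\frac q{1+q}u_{j-2}$, the recursion (11) reads

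$$g_j=z_j-z_{j+1}-(1-\alpha_j)v_j.$$

Here $z_0=g_0/2$, and $\|z_l\|\le\frac32\cdot\frac72G$ by (13). Therefore $\|\sum_{j<l}g_j\|\le6G+2G/\nu\le8G/\nu$. □

From now on, let $0\le\sigma\le1/8$ and choose

$$\bar\gamma=\min\Big\{\gamma_{\max},\ \frac{\nu}{16000\,\sigma L},\ \frac{\sqrt\nu}{11L^{1/2}(M\epsilon)^{1/4}}\Big\},\tag{17}$$

where a term with zero denominator is omitted.

**Lemma 4.3** *Suppose that Assumption 4.1 holds and that step $j$ of a stage is a reflection. Then*

$$K\le\frac{17L\bar\gamma}\nu,\qquad49M\epsilon K^2\bar\gamma^2\le1.\tag{18}$$

*Moreover, (16) holds and $f(y_{j+1})\le f(y_j)-\frac\delta2t_jD_j$.*

*Proof* Let $\varphi(s)=f(y_j+su_j)$. By Taylor's theorem, $\kappa_j=\varphi''(s_0)$ for some $s_0\in(0,t)$. The test for a reflection and (13) give

$$D_j<t\kappa_j\le tL\|u_j\|^2\le2tLD_j.$$

Hence $D_j>0$ and $2tL>1$, that is, $G<L\bar\gamma\epsilon$. With (14), this proves the first bound in (18). The second follows from (17), since

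$$7K\bar\gamma\sqrt{M\epsilon}\le\frac{119L\bar\gamma^2\sqrt{M\epsilon}}\nu\le1.$$

For $s\in[0,2t]$, we use $\kappa_j>D_j/t$, (13), (14), (18) and $G>\epsilon$ to obtain

$$\frac{|\varphi''(s)-\kappa_j|}{\kappa_j}\le\frac{2Mt^2\|u_j\|^3}{D_j}\le14Mt^2G\le\frac72M\bar\gamma^2\epsilon\le\frac1{14K^2}\le\frac\delta2.$$

Since $\varphi'(0)=-D_j$ and $\kappa_jt_j=2(1-\delta)D_j$, integration over $[0,t_j]$ yields

$$\varphi'(t_j)\ge\big(2(1-\tfrac\delta2)(1-\delta)-1\big)D_j\ge(1-3\delta)D_j$$

and

$$\varphi(0)-\varphi(t_j)\ge\big(1-(1+\tfrac\delta2)(1-\delta)\big)t_jD_j\ge\tfrac\delta2t_jD_j.$$

These are the remaining claims. □

**Theorem 4.1** *Suppose that Assumption 4.1 holds, $2\theta+q>1$ and $0\le\sigma\le1/8$. With the choice (17), TIGrs generates a safeguarded run with $(2,q)$-inertia, which is one-step inertia if $q=0$. It returns an $\epsilon$-stationary point after at most*

$$\frac{2176\,\Delta}{\nu\bar\gamma\epsilon^2}+\frac{49\sqrt Q}\nu\ \le\ C_\nu\Big(\frac Q\Gamma+\sigma Q+\frac{\Delta L^{1/2}M^{1/4}}{\epsilon^{7/4}}+\sqrt Q\Big)\tag{19}$$

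*iterations, where $C_\nu$ depends only on $\nu$.*

*Proof* We first check the form of the run. Since $v_0=\theta_0g_0$, we have $\alpha_0=1$ and $u_0=-\tau g_0$. So the first step of a stage is a plain gradient step with stepsize $\tau t_0$ and direction $p=-g_0$. In terms of this direction, $u_0=\tau p$ and $v_1=\theta_0p$. Each later step has stepsize $t_j$, direction $u_j$ and inertial term $t_j\alpha_jv_j$. Since $\theta_0\le1/(1+q)$ and $\tau\le1$, all coefficients lie in the ranges of Definition 2.1(ii).

The first and third conditions in (3) follow from (11) and (14). By (12) and (13), a descent step decreases $f$ by at least $tD_j/2\ge t\|g_j\|^2/8$. By Lemma 4.3, a reflection decreases $f$ by at least $\delta t_j\|g_j\|^2/8$, and

$$\frac\delta8=\frac1{896K}\ge\frac\nu{15232\,L\bar\gamma}\ge\sigma.$$

Thus the second condition in (3) also holds.

Suppose that the method returns $\bar y$. Lemmas 4.2 and 4.3 with $l=K$ give $\|\frac1K\sum_{j<K}g_j\|\le\epsilon/2$. Each step has length at most $2t\cdot\frac72G=\frac72\bar\gamma\epsilon$. Expand $\nabla f$ around $\bar y$. The linear terms cancel on averaging, so by (18),

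$$\Big\|\nabla f(\bar y)-\frac1K\sum_{j<K}g_j\Big\|\le\frac M2\Big(\frac72K\bar\gamma\epsilon\Big)^2\le\frac\epsilon8.$$

Hence $\bar y$ is $\epsilon$-stationary.

It remains to count the steps. If a stage ends with a descent step at index $j$, then $\|g_j\|\ge G/2$ by Lemma 4.2. That step decreases $f$ by at least $tG^2/32=\bar\gamma\epsilon G/64$. The values of $G$ in such stages therefore sum to at most $64\Delta/(\bar\gamma\epsilon)$.

At every other change of stage, $G$ more than doubles. Summing these geometric sequences and applying (6) to the last stage, we find that any finite initial sequence of stages satisfies

$$\sum G\le2\Big(\frac{64\Delta}{\bar\gamma\epsilon}+\sqrt{2L\Delta}\Big).$$

A stage has at most $17G/(\nu\epsilon)$ steps. This proves termination and (19). □

For fixed $L,M,\Delta>0$, small $\epsilon$ and $\sigma\le1/\Gamma$, the bound (19) is

$$O\big(Q/\Gamma+\Delta L^{1/2}M^{1/4}\epsilon^{-7/4}\big).$$

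The first term is necessary by Proposition 3.1(i). The second matches the main theorem of Zhou [17]: for all sufficiently small $\epsilon$, every deterministic first-order method needs $\Omega(\Delta L^{1/2}M^{1/4}\epsilon^{-7/4})$ evaluations on some function satisfying Assumption 4.1. The case $q=0$ also shows that the constant $1/2$ in Theorem 3.1(i) cannot be increased.

**Corollary 4.1** *Fix $L,M,\Delta>0$ and $\theta\in(0,1/2)$, and let $\epsilon\to0$ with $\Gamma=\epsilon^{-1/4}$ and $\sigma=\epsilon^{1/4}$. Under Assumption 4.1, TIGrs with $q=1$ needs $O(\epsilon^{-7/4})$ iterations. Every safeguarded method with one-step inertia needs $\Omega(\epsilon^{-15/8})$ iterations in the worst case. If the cap may be changed, such a method can reach $O(\epsilon^{-7/4})$ only with $\Gamma=\Omega(\epsilon^{-1/2})$.*

*Proof* Problem (7) satisfies Assumption 4.1 for every $M$. The first two claims follow from Theorems 4.1 and 3.1(i). For the last, a run with $\Gamma<1$ is also safeguarded with $\Gamma=1$, and any $\Gamma>Q/\log^4Q$ is already $\Omega(\epsilon^{-1/2})$. In the remaining range, apply Theorem 3.1(i). □

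## 5 A Comparison with a Constant Stepsize Cap

For constant $\Gamma$, Proposition 3.1(i) shows that the worst-case order $\epsilon^{-2}$ of [15] cannot be improved. On problem (7), however, the threshold still changes the order of the complexity.

**Theorem 5.1** *Let $Q\ge18$ and $2\theta+q>1$. On (7), perform one stage of TIGrs, taking a reflection at every step. This gives a safeguarded run with $(2,q)$-inertia, $\gamma_{\max}=128/L$ and $\sigma=1/(448K)$. Its average $\bar y$ is $\epsilon$-stationary, and its length satisfies $K\le\lceil23\sqrt Q/\nu\rceil$.*

*Proof* Since $\sum_{j\ge1}\lambda_j=nL/2$, we have $G^2\ge L\Delta/2$. By (6), $G\le\sqrt{2L\Delta}$, which gives the bound on $K$. Also by (6), every point with $f(y)\le\Delta$ has $\|\nabla f(y)\|\le2G$.

Suppose that the steps before $j$ are well defined, decrease $f$ and satisfy (16). Lemma 4.2 and (13) give $D_j\ge G^2/16\ge L\Delta/32$. As $f$ is a positive definite quadratic, $\kappa_j>0$ is its exact second derivative along $u_j$. Exact minimization along $u_j$ would decrease $f$ by $D_j^2/(2\kappa_j)$, which is at most $\Delta$. Hence

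$$t_j\le\frac{2D_j}{\kappa_j}\le\frac{4\Delta}{D_j}\le\frac{128}L.$$

Direct computation gives

$$\langle g_{j+1},u_j\rangle=(1-2\delta)D_j,\qquad f(y_j)-f(y_{j+1})=\delta t_jD_j\ge\sigma t_j\|g_j\|^2.$$

This completes the induction. The form of the run is checked as in Theorem 4.1. Since $\nabla f$ is linear, Lemma 4.2 gives $\|\nabla f(\bar y)\|\le8G/(\nu K)\le\epsilon/2$. □

By Proposition 3.1(ii), the order $\sqrt Q$ is optimal for this cap, and it can be reached only with $\sigma=O(Q^{-1/2})$. Table 1 collects the results.

| Inertia | Problem (7), $\Gamma=128$ | Worst case under Assumption 4.1, $\Gamma=\epsilon^{-1/4}$ |
|---|---|---|
| One-step, $\theta<1/2$ | $\Omega(\epsilon^{-2})$ | $\Omega(\epsilon^{-15/8})$ |
| $(m,q)$, $2\theta+q<1$ | $\Omega(\epsilon^{-2}/\log\frac1\epsilon)$ | $\Omega(\epsilon^{-15/8}/\log\frac1\epsilon)$ |
| $(2,q)$, $2\theta+q>1$ | $\Theta(\epsilon^{-1})$ | $\Theta(\epsilon^{-7/4})$ |

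**Table 1:** Best possible iteration counts for fixed $L,M,\Delta,\theta,m,q$. The lower bounds hold for all $\sigma\ge0$. The two upper bounds use $\sigma$ of order $\epsilon$ and $\epsilon^{1/4}$, respectively.

## 6 Conclusion

Under the safeguards (3), geometric inertia of total weight at most one has a threshold at $2\theta+q=1$. Below it, for $1\le\Gamma\le Q/\log^4Q$, no fixed memory length improves the order $Q$ by more than a factor $\sqrt\Gamma\log Q$. Above it, for a Lipschitz Hessian and small $\sigma$, two displacements give the full factor $\Gamma$ until the first-order limit $\epsilon^{-7/4}$ is reached.

We have not settled the boundary case $2\theta+q=1$, nor shown that a safeguarded method attains the lower bounds of Theorem 3.1 when $\Gamma$ grows. Theorem 4.1 uses $L$ and $M$ to set $\bar\gamma$, and it improves the order $\epsilon^{-2}$ only when $\sigma\to0$ and $\Gamma\to\infty$. Finally, TIGrs uses a different line search from AMIGls, and it remains open whether AMIGls itself can be tuned to accelerate above the threshold.
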